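\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\kl}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}}

\title{Existence of predictive equilibria through likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that plan with a learned sequence model generate the data on which that model is next trained. Recent work showed that this loop has an equilibrium when agents may use mixtures of models. Its proof applies Schauder's theorem to an infinite series of measures, and needs the Kullback--Leibler loss to be continuous over mixtures. Here, we give a short proof that replaces the loss by an expected likelihood ratio. This ratio is affine in the competing model, and it is lower semicontinuous in the deployed model because its terms are nonnegative. Brouwer's theorem on a finite simplex and the inequality $\log u\le u-1$ then give an equilibrium. For continuously parameterized models, the argument also removes the original theorem's continuity hypothesis on the divergence.
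\end{abstract}

\section{Introduction}

When several agents act on their own predictions, what each of them should predict depends on the models of all of them. \citet{weis2026} study this feedback for Predictive Policy Improvement (PPI), a learning method with which they obtain cooperation in the iterated prisoner's dilemma. They call a profile of models a \emph{predictive equilibrium} if each model best fits, in Kullback--Leibler (KL) divergence, the data that the profile generates. Their main existence result, Theorem~D.5, provides such an equilibrium among mixtures of models. That theorem is the subject of this paper.

Existence results of this kind have followed two routes. One applies a set-valued fixed-point theorem to the best-fitting models. \citet[Proposition~4.1]{perdomo2020} combine the theorems of Berge and Kakutani for a convex, jointly continuous loss. \citet{esponda2016} obtain Berk--Nash equilibria from upper hemicontinuity of the KL minimizers, a payoff perturbation and a generalized Kakutani theorem. The other route follows \citet{nash1951} and builds a single-valued map that shifts weight toward profitable deviations.\footnote{\citet{farina2026} avoid continuity assumptions by online learning, but for a different kind of mixture: a model is sampled and then deployed. Here the models are averaged before a policy is derived.}

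The only earlier proof of Theorem~D.5 that we know, that of \citet{weis2026}, takes the second route:
\begin{enumerate}
\item \textbf{A map on measures.} A countable dense family of mixtures is summed into an infinite series, with weights given by their improvements in the loss.
\item \textbf{A fixed point in infinite dimensions.} Schauder's theorem is applied to this map. The required continuity of the loss over mixtures is inferred from continuity at pure parameters. This inference needs a further argument, since the data depend nonlinearly on the mixture.
\item \textbf{Optimality of the fixed point.} A density argument and Jensen's inequality for the series exclude profitable deviations.
\end{enumerate}

Both routes have to control the logarithm in the loss, and we show that this can be avoided. A model fits at least as well as a competitor whenever the expected likelihood ratio of the competitor to the model is at most one. For fixed data, this is the classical optimality condition for mixture likelihoods \citep{lindsay1983} and reverse information projections \citep{li1999,lardy2023}. Our observation is that it also suits data that move with the model. A violation of the condition survives small changes of the models, because histories that become newly possible can only add to the ratio. This is all that is needed for the finite-cover argument behind the fixed-point theorem of \citet{browder1968} and the minimax inequality of \citet{fan1972}.

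Our contribution is the resulting three-step proof. It needs no dense family, series of measures, or infinite-dimensional or set-valued fixed-point theorem, and no continuity of the loss. We write out the finite-cover argument, and we derive the regularity we use from the PPI policy itself. The pure equilibrium for convex model classes \citep[Corollary~D.6]{weis2026} follows in a few lines.

\section{Problem setup and methods}\label{sec:setup}

\runin{Games and histories.}
As in \citet{weis2026}, $n$ agents play a partially observable stochastic game with finite sets of observations, rewards and actions, discount factor $\gamma$ and horizon $T$. A history of agent $i$ lists what it has observed, received and done so far. A \emph{sequence model} $p$ is a probability distribution on the agent's episodes, and $p(x)$ is the probability that an episode begins with the history $x$. Models are scored on histories $h_i$ of an arbitrary fixed length, and $h=(h_1,\dots,h_n)$ denotes a joint history. App.~\ref{app:variants} covers variable lengths and an infinite horizon.

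\runin{Models and mixtures.}
Agent $i$ has a family of models $p_{\theta_i}$, indexed by a nonempty metric space $\Theta_i$. The family is \emph{continuously parameterized}: $\theta_i\mapsto p_{\theta_i}(x)$ is continuous for every $x$. \citet{weis2026} leave this assumption implicit in Theorem~D.5 and invoke it when proving Corollary~D.6. It has to be read as part of their setting, since the theorem is false without it (App.~\ref{app:necessary}).

Let $\Delta_{\Theta_i}$ be the set of Borel probability measures on $\Theta_i$, with the topology of weak convergence, and let $\Delta=\prod_i\Delta_{\Theta_i}$. Convex combinations in $\Delta$ are taken agent by agent. A measure $\mu_i\in\Delta_{\Theta_i}$ defines the mixture model
\[
p_{\mu_i}(x)=\int p_{\theta_i}(x)\,d\mu_i(\theta_i),
\]
which is affine and continuous in $\mu_i$.

\runin{Predictive Policy Improvement.}
Let $Q^p(x,a)$ be the expected discounted return under $p$ after history $x$ and action $a$. It is bounded uniformly in $p$. If $p(x)>0$, an agent with model $p$ plays
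\begin{equation}\label{eq:policy}
\pi_p(a\mid x)=\frac{w_p(x,a)}{\sum_b w_p(x,b)},
\qquad
w_p(x,a)=p(xa)\,e^{\beta Q^p(x,a)},
\end{equation}
where $\beta$ is a fixed inverse temperature and $w_p(x,a)=0$ when $p(xa)=0$. If $p(x)=0$, the agent may act arbitrarily. When the agents use the mixtures $\bmu\in\Delta$, a joint history has probability
\begin{equation}\label{eq:data}
\bbP(h;\bmu)=c(h)\prod_{i=1}^n\ \prod_{xa\preceq h_i}\pi_{p_{\mu_i}}(a\mid x).
\end{equation}
The inner product runs over the prefixes of $h_i$ that end in an action. The factor $c(h)$ is the probability that the environment returns the observations and rewards in $h$ when fed the actions in $h$, and does not depend on $\bmu$.

\runin{Predictive equilibria.}
Write $\bbP(h_i;\bmu)$ for the marginal seen by agent $i$. The loss of a mixture $\nu_i$ on these data is
\[
L_i(\bmu,\nu_i)=\kl{\bbP(h_i;\bmu)}{p_{\nu_i}(h_i)}\in[0,\infty].
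\]
We identify a parameter with the point mass on it.

\begin{definition}[Mixed Predictive Equilibrium; \citealp{weis2026}]
A profile $\bmu\in\Delta$ is a \emph{Mixed Predictive Equilibrium} if $L_i(\bmu,\mu_i)\le L_i(\bmu,\nu_i)$ for every agent $i$ and every $\nu_i\in\Delta_{\Theta_i}$.
\end{definition}

\runin{Tools.}
We quote two standard facts. The Borel probability measures on a compact metric space form a compact metrizable space under weak convergence \citep[Chapter~II]{parthasarathy1967}. Every continuous map from a finite-dimensional simplex to itself has a fixed point \citep{brouwer1911}.

\section{Results}

\subsection{Likelihood ratios yield a mixed equilibrium}

\begin{theorem}[Existence of Mixed Predictive Equilibrium]\label{thm:main}
In the setting of Sec.~\ref{sec:setup}, let every $\Theta_i$ be compact, and suppose that $L_i(\bmu,\mu_i)<\infty$ for all $i$ and all $\bmu\in\Delta$. Then $\Delta$ contains a Mixed Predictive Equilibrium.
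\end{theorem}

Theorem~D.5 of \citet{weis2026} also assumes that $(\btheta,\theta_i')\mapsto L_i(\btheta,\theta_i')$ is continuous. We do not use that hypothesis.

\begin{proof}
Finiteness of the losses gives
\begin{equation}\label{eq:support}
\bbP(h;\bmu)>0\quad\Longrightarrow\quad p_{\mu_i}(h_i)>0\ \text{ for all } i.
\end{equation}
For $\bmu,\bnu\in\Delta$ we may therefore define the total expected likelihood ratio
\begin{equation}\label{eq:ratio}
R(\bmu,\bnu)=\sum_{i=1}^n\ \sum_{h:\,\bbP(h;\bmu)>0}\bbP(h;\bmu)\,\frac{p_{\nu_i}(h_i)}{p_{\mu_i}(h_i)}.
\end{equation}
It is affine in $\bnu$, and $R(\bmu,\bmu)=n$. Put $U_{\bnu}=\{\bmu\in\Delta: R(\bmu,\bnu)>n\}$.

\runin{Step 1: A profile outside every $U_{\bnu}$ is an equilibrium.}
Let $\bmu$ be such a profile, and let $\bnu$ differ from it only in coordinate $i$. Every other agent contributes exactly $1$ to $R(\bmu,\bnu)$. Take expectations under $\bbP(\cdot\,;\bmu)$ and use $\log u\le u-1$, with $\log0=-\infty$:
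\[
L_i(\bmu,\mu_i)-L_i(\bmu,\nu_i)
=\mathbb{E}\left[\log\frac{p_{\nu_i}(h_i)}{p_{\mu_i}(h_i)}\right]
\le\mathbb{E}\left[\frac{p_{\nu_i}(h_i)}{p_{\mu_i}(h_i)}\right]-1
=R(\bmu,\bnu)-n\le0.
\]

\runin{Step 2: Every $U_{\bnu}$ is open.}
The weight $w_p(x,a)$ is continuous in $p$. Where $p(xa)>0$, this holds because $Q^p(x,a)$ is a linear function of $p$ divided by $p(xa)$. Where $p(xa)=0$, it holds because $Q$ is bounded. Hence $\pi_p(a\mid x)$ is continuous at every $p$ with $p(x)>0$.

Now let $\bmu\in U_{\bnu}$. If $\bbP(h;\bmu)>0$, then \eqref{eq:support} gives $p_{\mu_i}(x)>0$ for every $i$ and every prefix $x$ of $h_i$, so $\bbP(h;\cdot)$ is continuous at $\bmu$ by \eqref{eq:data}. Thus the terms of \eqref{eq:ratio} that are present at $\bmu$ remain present near $\bmu$, and still sum to more than $n$. Any further terms are nonnegative.

\runin{Step 3: The sets $U_{\bnu}$ do not cover $\Delta$.}
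Suppose they do. As $\Delta$ is a compact metric space, finitely many of them, $U_{\bnu^1},\dots,U_{\bnu^m}$, cover it. For a probability vector $\lambda\in\mathbb{R}^m$, put
\[
\bmu^\lambda=\sum_k\lambda_k\bnu^k,
\qquad
d_k(\lambda)=\operatorname{dist}\bigl(\bmu^\lambda,\ \Delta\setminus U_{\bnu^k}\bigr).
\]
The set $\Delta\setminus U_{\bnu^k}$ is closed and contains $\bnu^k$. So $d_k$ is continuous, and is positive exactly when $\bmu^\lambda\in U_{\bnu^k}$. In particular $\sum_k d_k>0$. By Brouwer's theorem, the map $(d_1,\dots,d_m)/\sum_k d_k$ has a fixed point $\lambda$. At this point $R(\bmu^\lambda,\bnu^k)>n$ whenever $\lambda_k>0$, and so
\begin{equation}\label{eq:contradiction}
n=R(\bmu^\lambda,\bmu^\lambda)=\sum_{k:\,\lambda_k>0}\lambda_k\,R(\bmu^\lambda,\bnu^k)>n,
\end{equation}
a contradiction. Some profile therefore lies outside every $U_{\bnu}$, and Step~1 applies to it.
\end{proof}

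\subsection{Convex model classes yield a pure equilibrium}

\begin{corollary}[Existence of Pure Predictive Equilibrium]
Under the hypotheses of Theorem~\ref{thm:main}, suppose that every class $\{p_{\theta_i}:\theta_i\in\Theta_i\}$ is convex. Then some $\btheta^*\in\prod_i\Theta_i$ satisfies $L_i(\btheta^*,\theta_i^*)\le L_i(\btheta^*,\theta_i)$ for all $i$ and all $\theta_i\in\Theta_i$.
\end{corollary}

\begin{proof}
Let $\bmu$ be a Mixed Predictive Equilibrium. Each model class is compact and convex, so it contains the average $p_{\mu_i}$. Choose $\theta_i^*$ with $p_{\theta_i^*}=p_{\mu_i}$. By \eqref{eq:policy}--\eqref{eq:support}, $\bbP(h;\btheta^*)=\bbP(h;\bmu)$ whenever the latter is positive. These histories carry all the mass, so the two distributions are equal. Hence
$L_i(\btheta^*,\theta_i^*)=L_i(\bmu,\mu_i)\le L_i(\bmu,\theta_i)=L_i(\btheta^*,\theta_i)$.
\end{proof}

\section{Conclusion}

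Mixed predictive equilibria exist because a mixture has likelihood ratio one against itself, so its components cannot all have expected ratio above one against it. Brouwer's theorem turns this identity into an equilibrium. The proof uses PPI only through the continuity of its policy at histories that the model considers possible, and therefore applies to every planning rule with that property. Like the original theorem, it leaves open whether retraining converges to an equilibrium, and whether that equilibrium is cooperative.

\appendix

\section{Additional details on the setup}\label{app:variants}

The proof of Theorem~\ref{thm:main} does not rely on the appendices. Here we check that it also covers other ways of reading the setting of \citet{weis2026}.

\runin{Variable lengths and infinite horizons.}
Suppose the loss averages the divergences at lengths $t=1,2,\dots$ with fixed probability weights. Average \eqref{eq:ratio} in the same way, over the lengths of positive weight, allowing the value $+\infty$. Steps~1 and~3 are unchanged. In Step~2, if $R(\bmu,\bnu)>n$, then finitely many terms already sum to more than $n$, and we use only those. If $T=\infty$ and $\gamma<1$, give the models the topology of pointwise convergence on finite histories. Then $Q^p(x,a)$ is a uniform limit of its finite truncations, so it is still bounded, and continuous where $p(xa)>0$.

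\runin{Sampled rollouts.}
Suppose that, at each decision, $Q^p(x,a)$ is replaced by the mean return of a fixed number of independent rollouts of fixed finite length. The policy is then the expectation of \eqref{eq:policy} over the rollouts. Let $p'\to p$ with $p(x)>0$. The estimates are bounded, so the denominator of \eqref{eq:policy} stays bounded away from zero, and the weights of actions with $p(xa)=0$ tend to zero uniformly. The rollouts for the other actions have finitely many joint outcomes, whose probabilities are continuous at $p$. The policy is therefore continuous at $p$, as Step~2 requires.

\runin{Arbitrary history spaces.}
One could instead take as a hypothesis the property on which the original proof rests, that each $L_i$ is finite and continuous on $\Delta\times\Delta_{\Theta_i}$. Then neither finite alphabets nor continuous parameterization is needed. Replace \eqref{eq:ratio} by
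\[
R(\bmu,\bnu)=n+\sum_i\bigl(L_i(\bmu,\mu_i)-L_i(\bmu,\nu_i)\bigr).
\]
Step~1 now holds by definition and Step~2 by hypothesis. Since KL is convex in its second argument, the second equality in \eqref{eq:contradiction} becomes $\ge$, and the contradiction stands.

\section{Additional results on the hypotheses}

\subsection{Continuous parameterization cannot be omitted}\label{app:necessary}

\begin{proposition}
There is a one-agent game with a Borel family of models, indexed by a compact interval, such that $L(\theta,\theta')$ is constant and $L(\mu,\nu)$ is always finite, but no Mixed Predictive Equilibrium exists.
\end{proposition}

\begin{proof}
The agent has one action and zero reward. It sees a single observation in $\{1,2,3\}$ with true distribution $(\frac12,\frac12,0)$. Let $\Theta=[\frac12,2]$ and
\[
p_\theta=\Bigl(\frac{\theta}{4},\ \frac{1}{4\theta},\ 1-\frac{\theta}{4}-\frac{1}{4\theta}\Bigr)\quad\text{for }\tfrac12<\theta<2,
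\qquad p_{1/2}=p_2=p_1.
\]
The data do not depend on the model, and $L(\mu,\nu)=-\log\bigl(2\sqrt{p_\nu(1)p_\nu(2)}\bigr)$. This is always finite, and equals $\log2$ when $\nu$ is a point mass. Every model has $p_\theta(1)+p_\theta(2)<\frac58$, and hence so does every mixture. By the inequality of arithmetic and geometric means, $L(\mu,\nu)>\log\frac85$ for all $\nu$. For $1<\theta<2$, the equal mixture of $\theta$ and $1/\theta$ has loss $-\log\frac{\theta+1/\theta}{4}$, which tends to $\log\frac85$ as $\theta\uparrow2$. So no mixture minimizes the loss.
\end{proof}

\subsection{Removing continuity of the divergence strengthens the theorem}

Let one agent choose once between two actions, with a single possible observation and reward. Take $\Theta=[0,1]$ and $p_\theta=(\theta,1-\theta)$. The action values are equal, so $\bbP(\cdot\,;\mu)=p_\mu$ and $L(\mu,\mu)=0$. Theorem~\ref{thm:main} therefore applies. However, $L(0,0)=0$ while $L(\theta,0)=\infty$ for all $\theta>0$. The continuity hypothesis of the original theorem fails here, even if infinite values are allowed.

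\end{document}
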